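# A Factor of Two: How Much Heteroscedasticity an Overspecified Spectral Embedding Can Tolerate

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral embeddings of networks are often computed in more dimensions than the model requires. Taing and Levin showed that when all edges have the same noise variance, the non-signal eigenvectors delocalize and a surplus dimension costs about $n^{-1/4}$ in row-wise error. They conjectured that it suffices for the variances to lie between two positive constants. We prove that, under their remaining assumptions, the conjecture holds if and only if the ratio of the two constants is less than two.

More generally, let a bounded parameter $R$ control the ratio of the variances of any two edges that share a vertex. For an incoherent positive semidefinite signal and independent sub-Gaussian noise of order one, we determine the worst-case size of the non-signal eigenvector entries for every $R$, up to a factor $n^{o(1)}$. The worst-case cost of one surplus dimension has exponent $-1/4$ for fixed $R<2$, exponent $1/12$ at $R=2$, and exponent $1/4$ for fixed $R>2$. In the last case we also find the exact constant. The upper bounds for fixed $R$ cover binary networks with degrees as small as $\log^6 n$.

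## 1 Introduction

Latent position models explain a network by assigning each vertex a point in $\mathbb R^r$. Under the random dot product graph (RDPG; see Athreya et al., 2018), expected edge weights are inner products of these points. The points are commonly estimated by the adjacency spectral embedding (ASE; Sussman et al., 2012). Since $r$ is rarely known, one would like a guarantee that choosing the dimension too large does little harm.

Taing and Levin (2026) gave such a guarantee for noise with a common variance. Extending Erdős et al. (2013), they showed that all entries of the non-signal eigenvectors are at most $n^{-1/2}$, up to logarithms. A surplus dimension then adds about $n^{-1/4}$ to the error. Binary networks generally have unequal variances, and their Conjecture 1 asserts that the same delocalization holds whenever the variances lie in a fixed interval $[c_-,c_+]\subset(0,\infty)$.

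We determine how far their theorem extends in this direction. The conjecture is true when $c_+<2c_-$ and false when $c_+\ge 2c_-$. The relevant parameter is in fact local: it is the largest ratio $R$ between the variances of two edges with a common endpoint. For bounded $R$, an incoherent signal and sub-Gaussian noise of order one, the worst cases are as follows, up to factors $n^{o(1)}$.

| Variance ratio | Largest non-signal eigenvector entry | Cost of one surplus dimension |
|---|---|---|
| $R\le 2-n^{-1/3}$ | $n^{-1/2}/(2-R)$ | $n^{-1/4}/(2-R)$ |
| $\lvert R-2\rvert\le n^{-1/3}$ | $n^{-1/6}$ | $n^{1/12}$ |
| $R\ge 2+n^{-1/3}$ | $\sqrt{R-2}$ | $n^{1/4}\sqrt{R-2}$ |

Each row is attained by a network with a single noisy vertex. Most of the work lies in showing that no other arrangement of variances is worse, anywhere in the non-signal spectrum.

The closest earlier results concern Wigner-type matrices. Ajanki, Erdős and Krüger (2017) prove delocalization at scale $n^{-1/2+\varepsilon}$ for dense centered matrices, assuming that the associated quadratic vector equation has a bounded solution. Their monograph (2019) gives sufficient conditions for boundedness in Chapter 6, and shows in Section 11.2 that outlying rows can destroy it. For dense centered matrices, the sufficiency of $c_+<2c_-$, with a loss of $n^\varepsilon$, should be regarded as implicit in that work. Dumitriu and Zhu (2019) allow sparsity and general variances, but treat only the bulk. Benigni and Lopatto (2022) obtain the optimal order $\sqrt{\log n/n}$ when the variance matrix is doubly stochastic.

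The mechanism behind our examples also has precedents. In Erdős–Rényi graphs of logarithmic degree, Alt, Ducatez and Knowles (2021, 2024) show that vertices of normalized degree $\alpha>2$ create outlying eigenvalues. In their localized phase, the eigenvector has mass $(\alpha-2)/(2(\alpha-1))$ at that vertex. A squared overlap of order $n^{-1/3}$ also occurs at the critical point of the spiked Gaussian model (Bao and Wang, 2022). Our contribution is that these one-vertex values are extremal over all variance profiles with a given ratio.

The upper bounds use neither a local law nor a stability analysis of the quadratic vector equation. Like Ajanki, Erdős and Krüger, we take the imaginary part of that equation. We apply it to the random resolvent itself to find one vertex at which the resolvent is controlled, and then compare every other vertex with that one. Near $R=2$, a weighted first-moment inequality takes the place of the fluctuation averaging used by Erdős et al. (2013).

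### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. The orthogonal group is $\mathbb O_d$. Functions and products of vectors are taken entrywise, and $\langle f\rangle=n^{-1}\sum_i f_i$. Throughout, $L=\log n$.

A bound holds *with high probability* if, for each fixed $D$, it holds with probability at least $1-n^{-D}$ for large $n$. Constants $c,C$ may depend on $D$ and on the constants in our assumptions.

## 2 Setup and Modeling

We observe a real symmetric $n\times n$ matrix
$$A=P+E,\qquad P=XX^\top,$$
where $X\in\mathbb R^{n\times r}$ is deterministic and has rank $r\ge1$. Any sparsity factor is absorbed into $X$, and random latent positions are handled by conditioning. Let $\hat s_1\ge\dots\ge\hat s_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $\hat u_\alpha$.

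**Definition 1.** The $d$-dimensional ASE $\hat X_{1:d}$ has columns $\hat x_\alpha=|\hat s_\alpha|^{1/2}\hat u_\alpha$ for $\alpha\le d$. With $k\ge0$ surplus dimensions, its error is
$$\operatorname{err}_k=\min_{W\in\mathbb O_{r+k}}\big\|\hat X_{1:r+k}W-[X\ \ 0]\big\|_{2,\infty}.$$

The two quantities that govern this error are
$$M=\max_{\alpha>r}\|\hat u_\alpha\|_\infty^2,\qquad M'=\max_{\alpha>r}\|\hat x_\alpha\|_\infty .$$

We always make the following two assumptions.

**(S) Signal.** If $U$ is an orthonormal basis of the range of $P$, then $\mu:=n\|U\|_{2,\infty}^2\le n/L^3$.

**(V) Variances.** The entries $E_{ij}$, $i\le j$, are independent. There is a symmetric array of positive numbers $\sigma_{ij}^2$ such that, for $i\neq j$, $E_{ij}$ has mean zero and variance $\sigma_{ij}^2$. It satisfies
$$\sigma_{ik}^2\le R\,\sigma_{jk}^2\qquad\text{for all }i,j,k,$$
where $1\le R\le R_0$ and $R_0$ is a constant. We put $\sigma=\max_{i,j}\sigma_{ij}$.

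Each result also uses one of two tail conditions, in which $K$ is a constant.

**(T1) Sub-Gaussian noise.** $\|E_{ij}\|_{\psi_2}\le K\sigma$ for all $i,j$.

**(T2) Possibly sparse noise.** $|E_{ij}|\le K\sigma\sqrt n/L^3$ for all $i,j$.

Nothing is assumed about the sizes or gaps of the nonzero eigenvalues of $P$. The diagonal of $E$ need not be centered, so graphs without loops are included.

### 2.1 The Conjecture and the Hub Model

Conjecture 1 of Taing and Levin retains their assumptions (A1)–(A6) on $P$. These imply that $r$ is at most polylogarithmic and that $\mu\le CrL^{2\gamma}$, where $\gamma\geq 0$ is their incoherence exponent. The conjecture replaces the equal variances in their (A7) by $c_-\le\mathbb E E_{ij}^2\le c_+$, and predicts
$$M\le C\,r^4L^{8+12\gamma}/n. \tag{1}$$

We read it as keeping the rest of (A7): the entries are centered and $\mathbb E|E_{ij}|^p\le C^pq^{1-p/2}$ for all $p>2$. Here $q\ge L^6/\sqrt n$ in the first version of their paper and $q\ge L^6/n$ in the conference version. Letting $p\to\infty$ shows that (T2) holds in either case.

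Our lower bounds come from the following model.

**Definition 2 (Hub model).** Let $r=1$, $X_1\in[0,1]$ and $X_2=\dots=X_n\in[c,1]$. Let $\sigma\in[c,C]$. The entries $E_{ij}$, $i\le j$, are independent, centered and bounded by a constant. Their variance is $\sigma^2$ for $1=i<j$ and $\sigma^2/R$ for $2\le i\le j$. The variance of $E_{11}$ lies between these two values.

This model satisfies (S), (V), (T1) and (T2), with $\mu\le C$.

## 3 Theoretical Results

We begin with a fixed ratio. For $R\ge2$, put
$$m_R=\frac{R-2}{2(R-1)},\qquad c_R=m_R^{1/2}\Big(\frac R{R-1}\Big)^{1/4}.$$

**Theorem 3.1.** *Assume (S) and (V), with $R$ independent of $n$.*

*(a) If $R<2$ and (T2) holds, then with high probability*
$$M\le C(R)\,\frac{L^5+\mu L^2}{n}.$$

*(b) If $R\ge2$ and either (T1) or (T2) holds, then for each $\varepsilon>0$, with high probability,*
$$M\le m_R+\varepsilon,\qquad M'\le(c_R+\varepsilon)\sqrt\sigma\,n^{1/4}.$$

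For sub-Gaussian noise we can follow the transition through $R=2$. Define
$$\ell=L+\mu,\qquad \omega=|R-2|+(\ell/n)^{1/3},\qquad
\Theta=\begin{cases}\ell/(n\omega^2),&R\le2,\\ \omega,&R>2.\end{cases}$$

**Theorem 3.2.** *Assume (S), (V) and (T1), with $R\in[1,R_0]$ allowed to depend on $n$. Then $M\le C\Theta$ with high probability.*

For fixed $R<2$ and $\mu\le CL$, this bounds every non-signal eigenvector entry by $C\sqrt{\log n/n}$, the same order as for a Gaussian matrix. Both theorems are proved in Appendix C. The next result, proved in Appendix D, shows that Theorem 3.1(b) is sharp and that Theorem 3.2 is sharp up to $n^{o(1)}$ when $\mu$ is polylogarithmic.

**Theorem 3.3.** *Consider the hub model.*

*(a) For any sequence $R\in[1,R_0]$ and any $\varepsilon>0$, with probability tending to one, $\hat u_2(1)^2\ge n^{-\varepsilon}\Theta$ and $\hat s_2\ge c\sqrt n$.*

*(b) For fixed $R>2$, in probability,*
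$$\hat u_2(1)^2\to m_R,\qquad \frac{\hat s_2}{\sigma\sqrt n}\to\sqrt{\frac R{R-1}}.$$

**Corollary 3.4.** *Fix $0<c_-\le c_+$. The bound (1) holds with high probability for all models described by the conjecture in Section 2.1 if and only if $c_+<2c_-$.*

*Proof.* These models satisfy (S), (T2) and (V) with $R=c_+/c_-$. If $R<2$, Theorem 3.1(a) gives $M\le C(L^5+rL^{2+2\gamma})/n$, which implies (1).

If $R\ge2$, take the hub model with $X=(1,\dots,1)^\top$, $\sigma^2=c_+$ and scaled random signs as noise. It satisfies the hypotheses of the conjecture with $r=1$ and $\gamma=0$. By Theorem 3.3(a), $M\ge n^{-1/3-\varepsilon}$ with probability tending to one. ∎

The consequences for estimation are proved in Appendix A.

**Theorem 3.5 (Estimation bounds).** *Assume (S) and (V), and let $1\le k\le n-r$. The bounds in (a)–(c) hold with high probability.*

*(a) Under (T1), $\operatorname{err}_k\le\operatorname{err}_0+C\sqrt{k\sigma\Theta}\;n^{1/4}$.*

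*(b) Under (T2) with fixed $R<2$, $\operatorname{err}_k\le\operatorname{err}_0+C(R)\sqrt{k\sigma(L^5+\mu L^2)}\;n^{-1/4}$.*

*(c) Under (T1) or (T2) with fixed $R\ge2$ and $\varepsilon>0$, $\operatorname{err}_1\le\operatorname{err}_0+(c_R+\varepsilon)\sqrt\sigma\,n^{1/4}$.*

*(d) In the hub model, for each $\varepsilon>0$, with probability tending to one,*
$$\operatorname{err}_0\le C\sqrt{L/n},\qquad \operatorname{err}_1\ge n^{1/4-\varepsilon}\sqrt\Theta .$$
*If $R>2$ is fixed, then $\operatorname{err}_1/(\sqrt\sigma\,n^{1/4})\to c_R$ in probability. If $R\ge2$, then $\operatorname{err}_k\to\infty$ in probability for every $k\ge1$.*

**Remark.** We order eigenvalues by value, as in the first version of Taing and Levin's paper. The bounds on $M$ and $M'$ cover all non-signal eigenvectors, so (a)–(c) hold however the surplus eigenvectors are selected.

### 3.1 Consistency for Binary Networks

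For independent Bernoulli edges, with or without loops, take $\sigma_{ij}^2=P_{ij}(1-P_{ij})$.

**Corollary 3.6.** *Suppose that $\mu\le C$. Each of the following holds with high probability.*

*(a) Let $\rho=\max_{i,j} P_{ij}$ satisfy $L^6/n\le\rho\le1/2$. If $P_{il}\le RP_{jl}$ for all $i,j,l$ and a fixed $R<2$, then*
$$\operatorname{err}_k\le\operatorname{err}_0+C\sqrt k\,L^{5/2}(\rho/n)^{1/4}.$$

*(b) If all $P_{ij}$ lie in a fixed compact subset of $I=\big(\tfrac12-\tfrac1{2\sqrt2},\ \tfrac12+\tfrac1{2\sqrt2}\big)$, then*
$$\operatorname{err}_k\le\operatorname{err}_0+C\sqrt{kL}\;n^{-1/4}.$$

*Proof.* On $(0,1/2]$, the function $p(1-p)$ increases and its ratio to $p$ decreases. So (V) holds in (a). Since $|E_{ij}|\le1$ and $\rho/2\le\sigma^2\le\rho$, (T2) holds, and Theorem 3.5(b) applies. In (b), the variances lie in a compact subset of $(1/8,1/4]$, and Theorem 3.5(a) applies. ∎

Part (a) is the rate that Taing and Levin predicted for sparse binary networks.

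## 4 Examples

**Weighted networks.** Let every latent position equal $1$, and add independent random signs to the edges. Multiply the noise on the edges at one vertex by $\sqrt2$. This is a hub model with $R=2$. The one-dimensional embedding has error $O(\sqrt{\log n/n})$, while the two-dimensional embedding has error $n^{1/12+o(1)}$. If the multiplier is instead a constant in $[1,\sqrt2)$, the latter error is $n^{-1/4+o(1)}$.

**Binary networks.** Allow loops. Join vertices $2,\dots,n$ to each other with a fixed probability $p\in(1/2,1)$, and to vertex $1$ with probability $1/2$. With $X_1=1/(2\sqrt p)$ and $X_2=\sqrt p$, this is a hub model with $R=1/(4p(1-p))$.

At $p=\frac12+\frac1{2\sqrt2}$ we have $R=2$, and all entries of $P$ lie in the closure of $I$. So Corollary 3.6(b) fails for the closed interval. At $p=0.9$, the second eigenvector asymptotically puts $7/32$ of its mass on vertex $1$.

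## 5 Discussion

Overshooting the dimension is safe, uniformly over variance profiles, when the variances at each vertex differ by a fixed factor less than two. At the factor two, a single vertex can make the row-wise error diverge, although the correctly specified embedding keeps its usual rate.

These are worst-case statements. A particular model with $R>2$ can still have delocalized eigenvectors, as doubly stochastic profiles show. Two questions remain open here. The bounds in Theorems 3.2 and 3.3(a) differ by a factor $n^{o(1)}$, and we describe the window around $R=2$ only for sub-Gaussian noise.

## Appendix A: Bounds on Estimation Error

Under either tail condition there is a constant $C_0$ such that, with high probability,
$$\|E\|\le C_0\,\sigma\sqrt n. \tag{2}$$
For the off-diagonal part, see Vershynin (2018, Corollary 4.4.8) under (T1), and Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) under (T2). The diagonal part has norm $o(\sigma\sqrt n)$. By Weyl's inequality, $|\hat s_\alpha|\le\|E\|$ for all $\alpha>r$.

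*Proof of Theorem 3.5.* Extending the optimal $r$-dimensional rotation by the identity gives $\operatorname{err}_k\le\operatorname{err}_0+\sqrt k\,M'$. Since $M'^2\le\|E\|M$, parts (a)–(c) follow from Theorems 3.1 and 3.2.

For (d), put $u=X/\|X\|$. Weyl's inequality and the Davis–Kahan theorem give $\hat s_1=\|X\|^2+O(\sqrt n)$ and, for a suitable sign, $\|\hat u_1-u\|\le C/\sqrt n$. Hoeffding's inequality gives $\|Eu\|_\infty\le C\sqrt L$. Hence
$$\hat x_1=\hat s_1^{-1/2}\big(XX^\top\hat u_1+Eu+E(\hat u_1-u)\big)$$
satisfies $\|\hat x_1-X\|_\infty\le C\sqrt{L/n}$. This bounds $\operatorname{err}_0$.

Rotations preserve row norms, so for every $k\ge1$,
$$\operatorname{err}_k\ge|\hat x_2(1)|-1. \tag{3}$$
With Theorem 3.3 and part (c), this proves the last two assertions.

It remains to show that $|\hat x_2(1)|\le C\operatorname{err}_1$. Let $(w_1,w_2)^\top$ be the second column of an optimal rotation, so that $\|w_1\hat x_1+w_2\hat x_2\|_\infty\le\operatorname{err}_1$. The vectors $\hat x_1,\hat x_2$ are orthogonal and $\|\hat x_1\|\ge c\sqrt n$. Thus $|w_1|\le C\operatorname{err}_1$, and then $|w_2\hat x_2(1)|\le C\operatorname{err}_1$. This suffices if $|w_2|\ge1/2$. Otherwise $|w_1|\ge1/2$, so $\operatorname{err}_1\ge c$, and (3) suffices. ∎

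## Appendix B: Basic Resolvent Estimates

From here on, $k$ is an ordinary index. Rescale by
$$B=\frac A{\sigma\sqrt n},\qquad H=\frac E{\sigma\sqrt n},\qquad S_{ij}=\frac{\sigma_{ij}^2}{n\sigma^2}.$$
Applying (V) twice shows that $1/(R^2n)\le S_{ij}\le1/n$. We consider $z=x+\mathrm i\eta$ with $|x|\le C_0$ and $1/n\le\eta\le1$. Put
$$G=(z-B)^{-1},\quad g_j=G_{jj},\quad y=-\operatorname{Im}g>0,\quad v=\langle y\rangle,\quad w=\eta+v,$$
$$\zeta=z-Sg,\qquad d_j=|\zeta_j|,\qquad d_*=\min_jd_j,\qquad \epsilon=\max_j|1/g_j-\zeta_j|.$$
Thus $\epsilon$ is the error in the quadratic vector equation. We will repeatedly use
$$w/R^2\le\operatorname{Im}\zeta_j=\eta+(Sy)_j\le w,\qquad\text{and hence}\qquad w\le R^2d_*. \tag{4}$$
If $u$ is a unit eigenvector of $B$ with eigenvalue $x$, the spectral theorem gives
$$u(i)^2\le\eta y_i\le\eta|g_i|. \tag{5}$$
By (2), our range of $x$ contains all non-signal eigenvalues with high probability.

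Let $B^{(j)}$ and $H^{(j)}$ be the matrices with row and column $j$ removed, and let $G^{(j)}=(z-B^{(j)})^{-1}$. Let $b$ and $h$ be the $j$th columns of $B$ and $H$ without their $j$th entries. The Schur complement identities are, for $k,l\ne j$,
$$1/g_j=z-B_{jj}-b^\top G^{(j)}b,\qquad G_{kj}=g_j(G^{(j)}b)_k,\qquad G_{kl}-G^{(j)}_{kl}=G_{kj}G_{jl}/g_j. \tag{6}$$
Define $\zeta^{(j)}\in\mathbb C^n$ by $\zeta^{(j)}_i=z-\sum_{k\ne j}S_{ik}G^{(j)}_{kk}$. Ward's identity $\sum_k|G_{kj}|^2=y_j/\eta$ gives
$$\|\zeta-\zeta^{(j)}\|_\infty\le\frac{y_j}{n\eta|g_j|}\le\frac1{n\eta}. \tag{7}$$

We next remove the signal from (6). Let $\Pi$ be the projection onto $\ker P$, and let $f=\Pi e_j/\Pi_{jj}$. Then $f=e_j+t$, where $t_j=0$ and $\|t\|^2=1/\Pi_{jj}-1\le2\mu/n$. Regard $t$ as a vector indexed by $k\ne j$, and put $a=(z-H^{(j)})t$. Since $(z-B)f=(z-H)f$, we have $b=h-a+(z-B^{(j)})t$. Substitution in (6) yields
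$$G^{(j)}b=t+G^{(j)}(h-a),\qquad 1/g_j=f^\top(z-H)f-(h-a)^\top G^{(j)}(h-a). \tag{8}$$
Both $a$ and $G^{(j)}$ are independent of $h$. When $\|H\|\le C_0$,
$$\|a\|\le C\sqrt{\mu/n},\qquad f^\top(z-H)f=z-H_{jj}+O(\sqrt{\mu/n}). \tag{9}$$

Let $\Lambda(z)$ be the largest modulus of an entry of any of $G,G^{(1)},\dots,G^{(n)}$.

**Lemma B.1.** *Each of the following holds with high probability, simultaneously in $z$.*

*(a) Under (T1), $\epsilon\le C\big(\sqrt{\ell w/(n\eta)}+\ell/(n\eta)\big)$.*

*(b) Assume (T2), fix $\Gamma\geq 1$, and put $\eta_1=(L^5+\mu L^2)/n$. Whenever $\eta\ge\eta_1$ and $\Lambda\le\Gamma$,*
$$\epsilon\le C(\Gamma)L^{-3/2},\qquad \Lambda\le\|g\|_\infty+C(\Gamma)/L .$$

*Proof.* Fix $z$ and $j$, and condition on $H^{(j)}$. The conditional mean of $h^\top G^{(j)}h$ is $z-\zeta_j^{(j)}$. By (7)–(9), it suffices to bound its fluctuation, the terms containing $a$, and $H_{jj}$. In both cases, $|a^\top G^{(j)}a|\le C\mu/(n\eta)$.

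(a) The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the fluctuation, with high probability, by
$$C\big(\sqrt L\,\|G^{(j)}\|_F+L\|G^{(j)}\|\big)/n.$$
Here $\|G^{(j)}\|\le1/\eta$, and Ward's identity with (6) gives $\|G^{(j)}\|_F^2\le nv/\eta+\eta^{-2}$. Sub-Gaussian tails give $|h^\top G^{(j)}a|\le C\sqrt{L\mu}/(n\eta)$ and $|H_{jj}|\le C\sqrt{L/n}$. Since $w\ge\eta$, all terms obey the stated bound.

(b) Suppose that the entries of $G^{(j)}$ are at most $2\Gamma$ in modulus. Its rows then have norm at most $\sqrt{2\Gamma/\eta}$. For a fixed vector $p$, Bernstein's inequality gives, with high probability,
$$|h^\top p|\le C\big(\sqrt{L/n}\,\|p\|+L^{-2}\|p\|_\infty\big). \tag{10}$$
Thus $\|G^{(j)}h\|_\infty\le CL^{-2}$. Cauchy–Schwarz gives $\|G^{(j)}a\|_\infty\le C/L$, and then (10) gives $|h^\top G^{(j)}a|\le CL^{-2}$.

The diagonal part of the fluctuation is $\sum_k(h_k^2-S_{jk})G^{(j)}_{kk}$. Its summands and its total variance are $O(L^{-6})$, so it is $O(L^{-5/2})$ by Bernstein's inequality.

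Let $J$ be the off-diagonal part of $G^{(j)}$, and let $h'$ be an independent copy of $h$. The decoupling inequality of de la Peña and Montgomery-Smith (1995) states that
$$\mathbb P(|h^\top Jh|>Cs)\le C\,\mathbb P(|h^\top Jh'|>s)$$
for all $s>0$. Two applications of (10) give $\|Jh'\|_\infty\le CL^{-2}$ and $|h^\top Jh'|\le CL^{-3/2}$. Finally, $|H_{jj}|+\sqrt{\mu/n}\le CL^{-3/2}$. This bounds $\epsilon$.

By (8), $\|G^{(j)}b\|_\infty\le C/L$. The last two identities in (6) now bound $\Lambda$.

For both parts, take a union bound over $j$ and over a grid of mesh $n^{-10}$. On the event (2), the resolvent entries and, by (8), the functions $1/g_j$ are $Cn^2$-Lipschitz in $z$. The bounds therefore extend to all $z$. ∎

## Appendix C: Delocalization Results

### C.1 Main Estimates

The two lemmas in this subsection are deterministic. The first is the source of the constant two.

**Lemma C.1.** *There is $c_0=c_0(R_0)\in(0,1)$ with the following property. Suppose that, for some index $j$ and some $\Delta\in\mathbb R$,*
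$$d_j\ge(S|g|)_j+\Delta, \tag{11}$$
*and that $\max(w,\epsilon,-\Delta)\le c_0$. Then $|x|>3c_0$ and*
$$d_*\ge\Big(1-\frac R2\Big)|x|+\frac R2(\Delta-w).$$

*Proof.* Replacing $(z,g)$ by $(-\bar z,-\bar g)$ if necessary, assume that $x\ge0$. Let $p$ and $m$ be the positive and negative parts of $\operatorname{Re}g$. By (4) and (11),
$$|x-(Sp)_j+(Sm)_j|\ge(Sp)_j+(Sm)_j+\Delta-w.$$
Hence
$$2(Sp)_j\le x+w-\Delta\qquad\text{or}\qquad 2(Sm)_j\le-x+w-\Delta. \tag{12}$$

Suppose that $x\le3c_0$. By (12), one of $\langle p\rangle,\langle m\rangle$ is at most $Cc_0$, where $C$ depends only on $R_0$. We claim that both are. If $\langle p\rangle\le Cc_0$ and $m\neq0$, choose $k$ with $\operatorname{Re}g_k<0$. Then
$$0>\operatorname{Re}(1/g_k)\ge R^{-2}\langle m\rangle-\langle p\rangle-\epsilon,$$
so $\langle m\rangle\le Cc_0$. In the other case, an index with $\operatorname{Re}g_k>0$ gives $R^{-2}\langle p\rangle\le x+\langle m\rangle+\epsilon$.

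It follows that $\langle|g|\rangle\le Cc_0$. But then $1/|g_k|\le|z|+\langle|g|\rangle+\epsilon\le Cc_0$ for every $k$. These two bounds contradict each other for small $c_0$.

So $x>3c_0$, which excludes the second alternative in (12). By (V), every $i$ satisfies
$$\operatorname{Re}\zeta_i\ge x-(Sp)_i\ge x-R(Sp)_j\ge x-\frac R2(x+w-\Delta).\qquad∎$$

When $\epsilon$ is small compared with $w$, a minimum principle supplies the index in (11).

**Lemma C.2.** *Let $\tau=\min_ky_k/|g_k|$ be attained at $j$. If $\epsilon':=R^2\epsilon/w\le1$, then*
$$d_j\ge(1-\epsilon')\big((S|g|)_j+\eta/\tau\big)-\epsilon.$$

*Proof.* By (4),
$$\tau/|g_j|=\operatorname{Im}(1/g_j)\ge(1-\epsilon')\big(\eta+(Sy)_j\big)\ge(1-\epsilon')\big(\eta+\tau(S|g|)_j\big).$$
Divide by $\tau$ and use $d_j\ge1/|g_j|-\epsilon$. ∎

### C.2 Proof of Theorem 3.1

*Part (a).* Put $\delta=(2-R)c_0/8$ and $\Gamma=2/\delta$. Work on the event of Lemma B.1(b), with $\eta\ge\eta_1$. We first show that
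$$\Lambda\le\Gamma\ \text{ and }\ d_*\le2\delta\quad\Longrightarrow\quad w\le L^{-5/4}. \tag{13}$$
If not, then $\epsilon'=O(L^{-1/4})$, and Lemma C.2 gives (11) with $\Delta=-o(1)$. By (4), $w\le8\delta\le c_0$. Lemma C.1 then gives $d_*\ge12\delta-8\delta-o(1)>2\delta$, a contradiction.

Fix $x$ and decrease $\eta$ from $1$, where $\Lambda\le1$ and $d_*\ge1$. By Ward's identity,
$$|\partial_\eta\zeta_i|\le1+v/\eta=w/\eta.$$
While $\Lambda\le\Gamma$, (13) shows that $d_*$ changes by at most
$$L^{-5/4}\int_{1/n}^1\frac{d\eta}\eta=L^{-1/4}$$
on any interval where $d_*\le2\delta$. Hence $d_*\ge2\delta-o(1)$. Lemma B.1(b) then improves the bound $\Lambda\le\Gamma$ to $\Lambda\le\Gamma/2$. By continuity, this persists down to $\eta_1$, and (5) gives $M\le\eta_1/\delta$.

*Part (b).* Fix $\kappa>0$, and then a small constant $\eta>0$. Since $\Lambda\le1/\eta$, Lemma B.1 gives $\epsilon=o(1)$ under either tail condition. Constants in $O(\eta)$ may depend on $\kappa$, and we take $n$ large enough to absorb the $o(1)$ terms into them.

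Let $u$ be a non-signal unit eigenvector of $B$ with eigenvalue $x$, and suppose that $u(i)^2\ge\kappa$. By (4) and (5), both $d_i$ and $w$ are $O(\eta)$. In particular, $|(Sg)_i|\ge|x|-O(\eta)$. Lemma C.2 gives (11) with $\Delta=(1-o(1))\eta/\tau-o(1)$. Lemma C.1 therefore yields $|x|>3c_0$ and
$$\eta/\tau\le(1-2/R)|x|+O(\eta).$$

Put $\theta=\eta/(Sy)_i$. Since $(Sy)_i\ge\tau|(Sg)_i|$,
$$\theta\le1-2/R+O(\eta). \tag{14}$$
By (5),
$$u(i)^2\le\frac{\eta}{\eta+(Sy)_i-\epsilon}=\frac\theta{1+\theta}+o(1)\le m_R+O(\eta).$$

To bound $x$, note that $(Sy)_k\ge(Sy)_i/R$ for every $k$. Hence
$$y_k=|g_k|^2\operatorname{Im}(1/g_k)\ge|g_k|^2\big(\eta+(Sy)_i/R-\epsilon\big).$$
Multiply by $S_{ik}$ and sum over $k$. The row sums of $S$ are at most one, so $(S|g|^2)_i\ge|(Sg)_i|^2$. We obtain $|x|\le(\theta+1/R)^{-1/2}+O(\eta)$, and thus
$$|x|\,u(i)^2\le\frac{\theta}{(1+\theta)\sqrt{\theta+1/R}}+O(\eta).$$
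The fraction increases on $[0,1]$ and equals $c_R^2$ at $\theta=1-2/R$. By (14), it is at most $c_R^2+O(\eta)$.

Entries with $u(i)^2<\kappa$ satisfy $|x|u(i)^2\le C_0\kappa$. Taking $\kappa$ and then $\eta$ small completes the proof. ∎

### C.3 Proof of Theorem 3.2

Near $R=2$, the error $\epsilon$ can exceed $w$, and Lemma C.2 is no longer sufficient. We obtain (11) by averaging instead.

**Parameters.** Fix a large $D$. Let $\Omega$ be an event of probability at least $1-n^{-2D}$ on which (2) and Lemma B.1(a) hold. We will choose a small constant $c_1$, and then a large constant $C_1$. Replacing $\omega$ by $|R-2|+(C_1\ell/n)^{1/3}$ changes only the constant in the theorem, and we do so. Put
$$\delta=c_1\omega,\qquad \vartheta=(c_1C_1)^{-1/2},\qquad
\eta_0=\begin{cases}C_1\ell/(n\omega),&R\le2,\\ \omega^2,&R>2.\end{cases}$$
The theorem is trivial if $R>2$ and $\omega>1$. We may therefore assume that $\omega\le2$, $2\delta<1$ and $1/n\le\eta_0\le1$.

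For $\eta\ge\eta_0$ we have $1/(n\eta)\le\vartheta^2\delta/\ell$. By (4), on $\Omega$,
$$\epsilon\le C\vartheta\max(\delta,d_*). \tag{15}$$
Generic constants below do not depend on $c_1$ or $C_1$. For any given $c_1$, we can make $\vartheta$ as small as needed by increasing $C_1$.

Fix $z$ with $\eta\ge\eta_0$. We will show that $d_*\notin[\delta,2\delta]$ outside an event of probability $Cn^{6-D}$. For $\iota\in\{0,1\}$, define
$$T_\iota=\Big\langle y\,d^{\iota}\Big(1+\frac\delta{4d}\Big)\Big\rangle-\Big\langle d^{\iota-2}\Big(1-\frac\delta{4d}\Big)(\eta+Sy)\Big\rangle .$$

**Lemma C.3.** *Let $\mathcal B$ be a deterministic closed subset of*
$$\mathcal A=\{\psi\in\mathbb C^n:\ \delta\le\min_k|\psi_k|\le2\delta\}.$$
*Let $\mathcal N$ be the event that $\operatorname{dist}(\zeta,\mathcal B)\le\delta/10$ in the sup norm. Suppose that $\vartheta$ is sufficiently small and that, for a fixed $\iota$, $T_\iota\le-n^{-2}$ on $\Omega\cap\mathcal N$. Then $\mathbb P(\zeta\in\mathcal B)\le Cn^{6-D}$.*

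*Proof.* Assume that $\mathcal B$ is nonempty, and define
$$\chi(\psi)=\exp\big(-10DL\operatorname{dist}(\psi,\mathcal B)/\delta\big),$$
$$F_j=\chi(\zeta^{(j)})\,|\zeta^{(j)}_j|^{\iota-2},\qquad Z_j=\operatorname{Im}(1/g_j)-\operatorname{Im}\zeta_j^{(j)}.$$
By (6), $\operatorname{Im}(1/g_j)=\eta+b^\top Jb$, where $J=-\operatorname{Im}G^{(j)}$ is positive semidefinite. Therefore
$$\mathbb E[Z_j\mid H^{(j)}]=(\mathbb Eb)^\top J(\mathbb Eb)\ge0.$$
The weight $F_j\ge0$ depends only on $H^{(j)}$, so $\mathbb E\langle FZ\rangle\ge0$.

We next discard the complement of $\Omega\cap\mathcal N$. Equation (8) gives $|Z_j|\le Cn(1+\|H\|_F)^2$, so $(\mathbb EZ_j^2)^{1/2}\le Cn^2$. Also $F_j\le n^2\chi(\zeta^{(j)})$, because $|\zeta_j^{(j)}|\ge\eta$. By (7), $\log\chi(\zeta^{(j)})$ and $\log\chi(\zeta)$ differ by at most $10D\vartheta^2\le1$. Thus $F_j\le3n^{2-D}$ outside $\mathcal N$. Using Cauchy–Schwarz on $\Omega^c$, we get
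$$\mathbb E\big[\mathbf 1_{\Omega\cap\mathcal N}\langle FZ\rangle\big]\ge-Cn^{4-D}. \tag{16}$$

On $\Omega\cap\mathcal N$ we have $0.9\delta\le d_*\le3\delta$, $w\le3R^2\delta$ and $\epsilon\le C\vartheta\delta$. In particular, $d_j/2\le1/|g_j|\le2d_j$. Since $y_j/|g_j|=|g_j|\operatorname{Im}(1/g_j)$, the first bound in (7) gives
$$\|\zeta-\zeta^{(j)}\|_\infty\le\frac{\vartheta^2\delta}{\ell}\min\Big(\frac{C\delta}{d_j},\ 2y_jd_j\Big).$$
Using $\ell\ge L$, we conclude that
$$F_j=\chi(\zeta)\,d_j^{\iota-2}\big(1+O(\vartheta\delta/d_j)\big),$$
$$\operatorname{Im}(1/g_j)=y_jd_j^2\big(1+O(\vartheta\delta/d_j)\big),\qquad
\operatorname{Im}\zeta_j^{(j)}\ge\eta+(Sy)_j-2\vartheta^2\delta\,y_jd_j.$$
For small $\vartheta$, these imply $\langle FZ\rangle\le\chi(\zeta)T_\iota\le-n^{-2}\chi(\zeta)$ on $\Omega\cap\mathcal N$. Since $\chi=1$ on $\mathcal B$, (16) proves the lemma. ∎

**Step 1: a mean-square bound.** Take
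$$\mathcal B_0=\{\psi\in\mathcal A:\ \langle|\psi|^{-2}\rangle\ge5R^2\}.$$
On the corresponding event $\mathcal N$, we have $\langle d^{-2}\rangle\ge4R^2$ and $\delta/(4d_j)\le1/2$. By (4), $T_0\le\frac32v-2w\le-2\eta$. So Lemma C.3 applies to $\mathcal B_0$.

**Step 2: an index satisfying (11).** Define
$$Q(\psi)=\max_j\big(|\psi_j|-(S|\psi|^{-1})_j\big),\qquad C_2=C_0+1+6R_0,\qquad c_2=\frac1{12R_0^2C_2},$$
and take
$$\mathcal B_1=\big\{\psi\in\mathcal A:\ \langle|\psi|^{-2}\rangle\le5R^2,\ \ Q(\psi)\le c_2\eta/\delta-3R^2\delta\big\}.$$
On the corresponding event $\Omega\cap\mathcal N$, let $\psi\in\mathcal B_1$ be nearest to $\zeta$. Then $\langle d^{-2}\rangle\le7R^2$, and
$$|Q(\zeta)-Q(\psi)|\le\frac\delta{10}\big(1+\langle d^{-1}|\psi|^{-1}\rangle\big)\le R^2\delta.$$
Also $\langle|g|\rangle\le2\langle d^{-1}\rangle\le6R$, so $d_j\le C_2$ for every $j$. By the symmetry of $S$ and the bound $v\le3R^2\delta$,
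$$T_1\le v\Big(Q(\zeta)+\frac\delta4\big(1+\langle d^{-2}\rangle\big)\Big)-\frac\eta{2C_2}
\le\frac{c_2v\eta}\delta-\frac\eta{2C_2}\le-\frac\eta{4C_2}.$$
So Lemma C.3 applies to $\mathcal B_1$ as well.

**Step 3: excluding $d_*\in[\delta,2\delta]$.** Suppose that $\Omega$ holds and $\zeta\in\mathcal A\setminus(\mathcal B_0\cup\mathcal B_1)$. Then $\langle d^{-2}\rangle\le5R^2$ and $Q(\zeta)\ge c_2\eta/\delta-3R^2\delta$. By (15), $\big||g_k|-1/d_k\big|\le\delta/d_k^2$. Hence (11) holds with
$$\Delta=c_2\eta/\delta-8R^2\delta.$$
We also have $w\le2R^2\delta$ and $\epsilon\le\delta$. For small $c_1$, Lemma C.1 applies and gives $|x|>3c_0$ and
$$\Big(1-\frac R2\Big)|x|+\frac{c_2\eta}{2c_1\omega}\le7R^3c_1\omega. \tag{17}$$

If $2-R\ge\omega/2$, the left side is at least $3c_0\omega/4$. Otherwise, the definition of $\eta_0$ gives $\eta\ge\omega^2/8$, and the left side is at least $\big(c_2/(16c_1)-C_0/2\big)\omega$. Either bound contradicts (17) when $c_1$ is small. Therefore
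$$\mathbb P\big(d_*\in[\delta,2\delta]\big)\le Cn^{6-D}.$$

**Step 4: continuity.** Take a union bound over a grid of mesh $n^{-4}$ in the rectangle $|x|\le C_0$, $\eta_0\le\eta\le1$. The function $d_*$ is $2n^2$-Lipschitz and is at least $1$ on the upper side. Since $\delta\ge c_1n^{-1/3}$, it cannot cross $[\delta,2\delta]$ between neighboring grid points. As $D$ is arbitrary, $d_*\ge\delta$ on the whole rectangle with high probability.

By (15), $\|g\|_\infty\le2/\delta$ there. Equation (5) gives $M\le2\eta_0/\delta\le C\Theta$. ∎

## Appendix D: Lower Bounds for the Hub Model

We now prove Theorem 3.3. In this appendix, $Y\prec Z$ or $Y=O_\prec(Z)$ means that, for every $\varepsilon'>0$, $|Y|\le n^{\varepsilon'}Z$ with high probability. Logarithms do not affect the claim, so we take $\omega=|R-2|+n^{-1/3}$.

Let $N=n-1$ and $e=N^{-1/2}(1,\dots,1)^\top$. Dividing $A$ by $\sigma\sqrt{N/R}$ gives the matrix
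$$\begin{pmatrix}b_0&b^\top\\ b&B'\end{pmatrix},\qquad B'=W+\theta ee^\top,\qquad b=h+\xi e.$$
Here $b_0=O(n^{-1/2})$, $\theta\asymp\sqrt n$ and $\xi=O(1)$. The Wigner matrix $W$ has entry variances $1/N$. The vector $h$ is independent of $W$ and has entry variances $R/N$. The entries of both are centered and $O(n^{-1/2})$.

**The spectrum of $B'$.** Let $\nu_0\ge\dots\ge\nu_{N-1}$ be the eigenvalues of $B'$, with unit eigenvectors $q_j$. With high probability, $\nu_0\asymp\sqrt n$. Let $\bar\nu_j$ be the point of $[-2,2]$ with semicircle mass $j/N$ to its right.

The rigidity theorem of Erdős, Yau and Yin (2012, Theorem 2.2) states that the $j$th largest eigenvalue of $W$ equals
$$\bar\nu_j+O_\prec\big(N^{-2/3}\min(j,N+1-j)^{-1/3}\big),$$
uniformly in $j$. By interlacing, the same holds for $\nu_j$ with $j\ge1$. In particular, $\nu_1-2\prec n^{-2/3}$.

Write $m_{\rm sc}(z)=(z-\sqrt{z^2-4})/2$, and recall that $2-\bar\nu_j\asymp(j/N)^{2/3}$. Fix a small $\varepsilon>0$. For real $z=2+\kappa$ with $n^{-2/3+\varepsilon}\le\kappa\le C$, summing the rigidity bounds gives
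$$\frac1N\sum_{j\ge1}\frac1{z-\nu_j}-m_{\rm sc}(z)\prec\frac1{n\kappa},\qquad
\frac1N\sum_{j\ge1}\frac1{(z-\nu_j)^2}\prec\kappa^{-1/2}. \tag{18}$$
Moreover, simultaneously for all $z>\nu_1$,
$$\frac1N\sum_{j\ge1}\frac1{(z-\nu_j)^2}\prec\frac1{n(z-\nu_1)^2}+n^{1/3}. \tag{19}$$
To see (19), bound each of the first $n^{\varepsilon'}$ terms by the first term, and use $\nu_1-\nu_j\ge c(j/n)^{2/3}$ for the rest.

**Overlaps.** Put $\beta_j=b^\top q_j$. The identity $(\theta-\nu_j)e^\top q_j=-e^\top Wq_j$ shows that, with high probability,
$$\sum_{j\ge1}(e^\top q_j)^2\le C/n. \tag{20}$$
By Hoeffding's inequality, $\max_{j\ge1}\beta_j^2\prec1/n$. Also $\beta_0^2\le\|b\|^2\le C$.

Theorem 3.2 with $R=1$ gives $\|q_1\|_\infty=o(1)$ with high probability. Conditionally on $W$, the Berry–Esseen theorem shows that $\sqrt{N/R}\,h^\top q_1$ is within $C\|q_1\|_\infty$ of a standard normal variable in Kolmogorov distance. The shift $\xi e^\top q_1$ is fixed under this conditioning. Therefore
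$$\mathbb P\big(\beta_1^2\ge n^{-1-\varepsilon}\big)\to1. \tag{21}$$

**The eigenvalue equation.** Define
$$\Phi(z)=z-b_0-\sum_{j\ge0}\frac{\beta_j^2}{z-\nu_j}.$$
This function increases on $(\nu_1,\nu_0)$. On the event in (21), it tends to $-\infty$ at $\nu_1$, and it is positive at a large constant. Its zero $\lambda\in(\nu_1,C)$ is an eigenvalue of the rescaled matrix, and by interlacing it is the second largest. The eigenvector is proportional to $(1,(\lambda-B')^{-1}b)$. Thus
$$\hat s_2=\lambda\sigma\sqrt{N/R}\ge c\sqrt n,\qquad
\hat u_2(1)^{-2}=\Phi'(\lambda)\prec1+\frac1N\sum_{j\ge1}\frac1{(\lambda-\nu_j)^2}, \tag{22}$$
where the last bound is understood on that event.

For $z$ as in (18), write $G'=(z-B')^{-1}$. The Hanson–Wright inequality and (18) bound the fluctuation of $h^\top G'h$ by $O_\prec(n^{-1/2}\kappa^{-1/4})$. By (20), both $e^\top G'e$ and $h^\top G'e$ are $O_\prec(n^{-1/2}+1/(n\kappa))$. Hence
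$$\Phi(z)=\phi(z)+O_\prec(n^{-1/3}),\qquad
\phi(z):=z-Rm_{\rm sc}(z)=(2-R)m_{\rm sc}(z)+\sqrt{z^2-4}. \tag{23}$$

*Proof of Theorem 3.3(a).* Suppose first that $R-2\ge n^{-1/3+\varepsilon}$. Take $\kappa=c(R-2)^2$ with $c$ small. By (23), $\Phi(2+\kappa)<0$ with high probability, so $\lambda>2+\kappa$. Equations (18) and (22) give $\hat u_2(1)^{-2}\prec1/(R-2)$, as required.

Now suppose that $R-2<n^{-1/3+\varepsilon}$. Put
$$z_0=2+n^{-2/3+2\varepsilon},\qquad s=n^{-1-3\varepsilon}/\omega.$$
With high probability, $\Phi(z_0)\le Cn^\varepsilon\omega$ and $s\le(z_0-\nu_1)/2$. The function $\Phi(z)+\beta_1^2/(z-\nu_1)$ increases. By (21), with probability tending to one,
$$\Phi(\nu_1+s)\le\Phi(z_0)-\frac{\beta_1^2}{2s}\le Cn^\varepsilon\omega-\tfrac12n^{2\varepsilon}\omega<0.$$
So $\lambda-\nu_1\ge s$. Equations (19) and (22) then give
$$\hat u_2(1)^2\ge\frac{n^{-7\varepsilon}}{n\omega^2}.$$
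If $R>2$ in this case, then $\omega\le2n^{-1/3+\varepsilon}$, so $1/(n\omega^2)\ge n^{-3\varepsilon}\omega/8$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

*Proof of Theorem 3.3(b).* The $j=0$ term of $\Phi$ and its derivative tend to zero uniformly on bounded intervals. The rest of $\Phi$ is increasing and concave on $(\nu_1,\infty)$. By (23), it converges in probability to $\phi$ at every point of $(2,\infty)$. Concavity upgrades this to locally uniform convergence of the function and its derivative.

The unique zero of $\phi$ in $(2,\infty)$ is $\lambda_*=R/\sqrt{R-1}$. At this point,
$$m_{\rm sc}=\frac1{\sqrt{R-1}},\qquad m_{\rm sc}'=-\frac{m_{\rm sc}^2}{1-m_{\rm sc}^2}=-\frac1{R-2}.$$
Therefore $\lambda\to\lambda_*$ and $\Phi'(\lambda)\to1+R/(R-2)=1/m_R$ in probability. Substituting into (22) proves both limits. ∎
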